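# ProbeSearch: Cheaper unbiased weights for sampling with chronological backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SampleSearch scheme of Gogate and Dechter draws solutions of a mixed network from the backtrack-free distribution. With $n$ variables and domains of size $d$, weighting one sample exactly takes up to $n(d-1)$ further solver calls. We remove these calls for chronological backtracking with any fixed consistency check. Let $c$ be the expected number of checks in one run of SampleSearch, and let $\gamma$ be the smallest positive conditional probability of the proposal. For every integer $\ell\ge1$, our scheme, *ProbeSearch*, uses $O(\ell c/\gamma)$ expected checks to return a backtrack-free sample and a nonnegative, exactly unbiased weight. The weight equals the exact one except with probability at most $4c2^{-\ell}/\gamma$. For constant $\gamma$ and failure probability $\delta$, the overhead is therefore $O(\log(c/\delta))$, whereas calling a complete search can incur overhead of order $n$. For uniform proposals on domains of fixed size, we prove matching worst-case lower bounds against algorithms that explore the search tree locally.

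*Keywords:* Probabilistic inference; Importance sampling; Backtracking search; Model counting; Constraint satisfaction

## 1. Introduction

This paper concerns the cost of importance weights in graphical models that mix probabilities with hard constraints. The probability of evidence, the partition function and the number of solutions are all *weighted counts* over such models. Importance sampling estimates a weighted count by drawing assignments from a proposal distribution and dividing the value of each by the probability of drawing it.

Hard constraints can make almost every draw worthless. Gogate and Dechter [1] addressed this with SampleSearch, which backtracks until it reaches a solution. Their main theorem identifies its output distribution as the *backtrack-free distribution* $Q^F$. A *weighting problem* remains, because $Q^F(\mathbf x)$ depends on which siblings of the nodes on the path to $\mathbf x$ extend to solutions. They offer two remedies. The first calls a solver on each of up to $n(d-1)$ siblings. The second reuses the search traces, and is only asymptotically unbiased.

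Later methods keep a complete test at every level. Adaptive weighted rejection sampling [2] obtains unbiased weights from one extra consistent draw per variable, which can save the factor $d$. When consistency must be established by search, the factor $n$ remains. On a binary network without constraints and with a uniform proposal, a sample costs $n+1$ checks, while searching the tested siblings costs order $n^2$. SearchTreeSampler [3] also calls a complete solver at each level.

We propose *ProbeSearch*, which does not have to solve the sibling problems. It searches a sibling only until it refutes it, finds a solution, or has strong statistical evidence that the subtree is very large. A very large subtree is presumed to contain a solution. This presumption is rarely wrong, since frequent large dead subtrees would make SampleSearch itself slow. The difficulty is to collect the evidence at a cost that can be charged to a short stretch of a SampleSearch run, on every tree.

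Our main result strengthens the theorem of [1] by delivering the weight along with the sample. With $c$, $\gamma$ and $\ell$ as in the abstract:

- the sample has distribution $Q^F$, and its weight is exactly unbiased for every $\ell$;
- the weight is the exact backtrack-free weight except with probability at most $4c2^{-\ell}/\gamma$;
- the expected total number of checks is $O(\ell c/\gamma)$.

For example, if $c$ is polynomial in $n$ and $\gamma$ is constant, exact weights are obtained with high probability at the cost of $O(\log n)$ runs. To our knowledge, no general overhead bound sublinear in $n$ was known in this regime. A variant for skewed proposals replaces the factor $1/\gamma$ in the cost by a tunable parameter, at the price of some variance. We also show that algorithms which explore the search tree locally cannot avoid the logarithm.

The results apply to chronological backtracking, the setting of Theorem 1 of [1], with any propagation that depends only on the current partial assignment. They do not cover clause learning, and they do not reduce the variance inherent in $Q^F$. Counting by hashing [4] adds new constraints and lies outside our model. Adaptive rejection sampling [5] samples from a different distribution, and its cost is not bounded in terms of $c$.

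Several ingredients are borrowed. That incomplete look-ahead leaves weights unbiased is the classical argument of Rosenbluth and Rosenbluth [6]. The closest algorithm is recoil growth [7,8], which tests siblings with a backtracking feeler of fixed length. A fixed length does not give our guarantee, because a dead subtree can be a bare path of length of order $n$. Our test uses a product statistic in the spirit of the tree-size estimators of Knuth [9] and Kilby et al. [10], treated as a betting score [11]. Running two searches in lockstep and charging the one that ends first is a device of Even and Shiloach [12]. The new parts are the test, its amortized analysis and the lower bounds.

Section 2 fixes notation and Section 3 develops the test. Section 4 presents ProbeSearch and the main theorem. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries and background

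### 2.1. Mixed networks and importance sampling

**Definition 1** *(Mixed network).* A mixed network $\mathcal M=\langle\mathbf X,\mathbf D,\mathbf F,\mathbf C\rangle$ has variables $X_1,\dots,X_n$ with domains of size at most $d$, nonnegative functions $\mathbf F$ and constraints $\mathbf C$. A *solution* is a full assignment satisfying $\mathbf C$. With $f=\prod_{F\in\mathbf F}F$, the *weighted count* $Z$ is the sum of $f$ over all solutions.

We assume that a solution exists. The proposal $Q=\prod_iQ_i(X_i\mid X_1,\dots,X_{i-1})$ is positive on every solution, and $\gamma$ is the smallest positive value taken by any $Q_i$. We write $\mathbf x_i=(x_1,\dots,x_i)$.

**Definition 2** *(Properly weighted pair).* A random solution $\xi$ and a random number $W\ge0$ are *properly weighted* if $\mathbb E[W\,\mathbf 1\{\xi=\mathbf x\}]=1$ for every solution $\mathbf x$.

For such a pair, $f(\xi)W$ is an unbiased estimate of $Z$.

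### 2.2. The search tree and SampleSearch

A *check* is a fixed deterministic test of a partial assignment. Every prefix of a solution passes it, and a full assignment passes only if it is a solution. Examples are testing the fully instantiated constraints, unit propagation and arc consistency. The *cost* of an algorithm is its number of checks, counting repetitions.

**Definition 3** *(Search tree).* The root is the empty assignment. A node of depth less than $n$ that passes the check has as children its one-variable extensions of positive proposal probability. All other nodes are leaves. A node is *live* if its subtree contains a solution, and *dead* otherwise. The *size* $|v|$ is the number of nodes in the subtree of $v$.

For a child $v$ of $u$, let $q(v)$ be its conditional proposal probability. Let $r(u)$ be the sum of $q(v)$ over the live children of $u$.

**Definition 4** *(Backtrack-free distribution).* For a live child $v$ of $u$, put $p(v)=q(v)/r(u)$. For a live node $\mathbf x_i$, put $Q^F(\mathbf x_i)=\prod_{j=1}^ip(\mathbf x_j)$.

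A *random order* at $u$ lists the children by sampling them without replacement according to $q$. For every set $A$ of children and every $v\in A$,

$$\Pr[v\text{ is the first member of }A]=\frac{q(v)}{\sum_{y\in A}q(y)}.\tag{1}$$

SampleSearch is depth-first search with independent random orders, stopped at the first solution. Its final path takes the first live child of each node. By (1), this path contains a live node $u$ with probability $Q^F(u)$, which is Theorem 1 of [1].

For a live node $u$ and an order $\pi$ at $u$, let $D(u,\pi)$ be the total size of the dead children that precede the first live child. It is zero if $u$ is a solution. By (1), its mean is

$$\kappa(u)=\sum_{v\text{ dead child of }u}\frac{q(v)}{q(v)+r(u)}\,|v|.$$

The expected cost of SampleSearch is therefore

$$c=\sum_{u\text{ live}}Q^F(u)\bigl(1+\kappa(u)\bigr).\tag{2}$$

For a solution $\mathbf x$, we put $c(\mathbf x)=\sum_{i=0}^n(1+\kappa(\mathbf x_i))$. The mean of $c(\mathbf x)$ under $Q^F$ is $c$.

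## 3. Eliminating the solver calls using a one-sided test

We construct a test, Probe, which accepts every live node and seldom accepts a dead node of size much less than $2^\ell$. Throughout, $\ell\ge1$ is an integer.

The test works at an integer scale $s\ge1$. A node is *small* if it is dead and has size at most $s$. All other nodes, including all live ones, are *large*.

**Definition 5** *(Race).* For siblings $a\ne b$, Race$(a,b)$ runs deterministic depth-first searches of their subtrees in lockstep, with one check on each side per round. A search that finds a solution stays idle afterwards. The race stops after the first round in which a subtree is refuted, or after $s$ rounds. It returns the set of those among $a,b$ that were refuted.

Race is symmetric in $a$ and $b$. If both are large, it returns $\emptyset$ at cost at most $2s$. Otherwise it returns a nonempty set of small nodes, at cost at most twice the size of any one of them.

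**Algorithm 1: Explore$(u,\sigma)$ at scale $s$.** "Halt" ends the whole recursion.

```
1   if σ ≥ 2^ℓ then halt and accept
2   check u; if it fails then return; if it is a solution then halt and accept
3   draw independent random orders π, π' at u;  R = children of u
4   while R is not empty do
5       a = first member of R in π;  b = first member of R in π'
6       if a = b then Explore(a, σ); remove a from R
7       else K = Race(a, b)
8            if K is not empty then remove K from R
9            else                                        // a bet on a
10               Explore(a, 3σ/2)
11               for each y in R \ {a}, in the order π, do Explore(y, σ/2)
12               return
13  return
```

We call $\sigma$ the *score*. A node is *entered* when Explore is called on it. At most one bet is placed at each node. By induction on the height, Explore returns only from dead nodes.

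**Algorithm 2: Probe$(v)$.**

```
1   for s = 1, 2, 4, ... do
2       run Explore(v, 1) at scale s with fresh randomness,
            aborting it if it needs more than 16ℓs checks
3       if it accepted then accept; if it returned then reject
```

**Example 1.** Take a binary tree with no dead nodes and a uniform proposal. At each node the two orders disagree with probability $1/2$, and the score then grows by a factor $3/2$. At scale $1$, Explore accepts after $O(\ell)$ expected checks, however far away the solutions are. On a dead bare path no bet is placed, and the path is refuted whatever its length.

### 3.1. Probing a dead node

**Proposition 1.** *Let $v$ be dead.*

*(a) For every scale and every initial score, Explore on $v$ costs at most $4|v|$.*

*(b) Probe$(v)$ costs at most $12|v|$.*

*(c) Probe$(v)$ accepts with probability at most $4|v|2^{-\ell}$.*

**Proof.** Fix $s$. The large nodes in the subtree of $v$ form a rooted tree $T_s$, possibly empty. The leaves of $T_s$ have disjoint subtrees of size greater than $s$, so there are at most $|v|/s$ of them. Hence at most $|v|/s$ nodes have two or more children in $T_s$. Together these nodes have at most $2|v|/s$ children in $T_s$, which we call *candidates*. Every bet is placed at such a node, on a candidate.

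(a) An entered node costs at most one check in line 2. A race that removes a node $y$ costs at most $2|y|$. The removed subtrees are disjoint and contain no entered node, so these costs total at most $2|v|$. The races that lead to bets cost at most $2s\cdot|v|/s$.

(b) By (a), a run is aborted only if $16\ell s<4|v|$. The budgets of the aborted runs therefore sum to less than $8|v|$. The last run costs at most $4|v|$.

(c) Draw all orders in advance, and consider Explore$(v,1)$ with line 1 and the budget removed. The actual run is an initial part of this one.

Give each child $y$ of a node $u$ a factor $\phi(y)$, according to how a call on $u$ treats it. The factor is $1$, $3/2$ or $1/2$ if $y$ is entered in line 6, 10 or 11 respectively, and $0$ if a race removes $y$. All recursive calls return, so $\phi(y)$ depends only on the two orders at $u$.

Exchange these two orders. Nothing changes before the bet, and in the bet $a$ and $b$ change places. This measure-preserving involution maps the event $\phi(y)=3/2$ into the event $\phi(y)=1/2$. Therefore $\mathbb E[\phi(y)]\le1$.

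The score of an entered node is the product of the factors on its path from $v$, and these factors are independent. By Markov's inequality, a given node is entered with score at least $2^\ell$ with probability at most $2^{-\ell}$. The first node entered with such a score must be a candidate, since only a bet raises the score. So the run at scale $s$ accepts with probability at most $2(|v|/s)2^{-\ell}$. Summing over $s=1,2,4,\dots$ proves (c). □

### 3.2. Probing a live node

**Definition 6** *(Spine, split and window).* Give every internal node $u$ independent random orders $\pi_u$ and $\pi'_u$, and let $v$ be live.

- The *spine* of $v$ is the path from $v$ that always takes the first live child in $\pi_u$.
- A live internal node is a *split* if its two orders have different first live children.
- The *window* of $v$ is the spine up to and including its $(5\ell)$-th split, or the whole spine if it has fewer splits.

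The *window cost* is

$$H(v)=\sum_{u\text{ in the window of }v}\bigl(1+D(u,\pi_u)+D(u,\pi'_u)\bigr).$$

The distribution of $H(v)$ does not depend on the scale.

**Proposition 2.** *If $v$ is live, Probe$(v)$ accepts, and its expected cost is at most $16\ell+64\,\mathbb E[H(v)]$.*

**Proof.** Run Explore$(v,1)$ at scale $s$ with the orders of Definition 6. We claim that if $H(v)\le\ell s$, the run accepts within $16\ell s$ checks.

Call a dead child of a spine node an *obstacle* if it precedes the first live child in at least one of the two orders. Live children are never removed from $R$. So each of $a$ and $b$ in line 5 is an obstacle or the first live child of its order. Until it halts, the recursion therefore follows the spine and enters no child of a spine node other than an obstacle or the next spine node.

Call a window node *blocked* if it has a large obstacle. Each blocked node contributes more than $s$ to $H(v)$, so at most $\ell$ nodes are blocked.

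We first bound the score. Consider an unblocked window node. All its obstacles are small, so a bet is possible only when $a$ and $b$ are the two first live children. If the node is not a split, the spine continues with the score unchanged. If it is a split, obstacles are removed until $a$ and $b$ are these two children. A bet is then placed on the spine child, which multiplies the score by $3/2$. At a blocked node, the score along the spine is multiplied by at least $1/2$.

Suppose the window has $5\ell$ splits. At least $4\ell$ of them are unblocked, so unless the run has already accepted, the next spine node is entered with score at least

$$(3/2)^{4\ell}\,2^{-\ell}=(81/32)^\ell\ge2^\ell,$$

and line 1 accepts. If the window has fewer splits, it ends at a solution, and the run accepts there at the latest.

We next bound the cost. Each window node takes at most one check in line 2. An obstacle $y$ is charged at most $4|y|$ if it is entered, by Proposition 1(a), and at most $2|y|$ if a race removes it. These charges total at most $4H(v)\le4\ell s$. What remains are the races that lead to bets at window nodes. They occur only at splits and blocked nodes, so they cost at most $2s(5\ell+\ell)$. The total is at most $16\ell s$, which proves the claim.

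Probe never rejects a live node, and $H(v)$ is bounded, so Probe accepts. The run at scale $2s$ costs at most $32\ell s$, and it takes place with probability at most $\Pr[H(v)>\ell s]$. The expected cost is thus at most

$$16\ell+32\,\mathbb E\Bigl[\sum_{s\in\{1,2,4,\dots\}:\ \ell s<H(v)}\ell s\Bigr]\le16\ell+64\,\mathbb E[H(v)].\qquad\square$$

## 4. The ProbeSearch scheme

ProbeSearch runs SampleSearch unchanged and then probes the siblings along the final path.

**Algorithm 3: ProbeSearch.**

```
Input:  a mixed network M, a proposal Q and an integer ℓ ≥ 1
Output: a solution ξ and a weight W
1   run SampleSearch to get ξ; let B_i be the children of ξ_i that it refuted
2   for i = 0 to n-1 do
3       call Probe once on each child of ξ_i other than ξ_{i+1}
4       ρ_i = q(ξ_{i+1}) + sum of q(v) over the children v accepted in line 3
5   if Probe accepted a member of some B_i then return (ξ, 0)
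6   return (ξ, product over i of ρ_i / q(ξ_{i+1}))
```

The members of $B_i$ are probed even though they are known to be dead. The rare zero in line 5 exactly offsets the rare overestimate caused by a wrongly accepted sibling.

### 4.1. The sampling distribution and weights of ProbeSearch

**Theorem 1** *(Main result). Let $\mathcal M$ be a mixed network with a solution, and let $Q$ be a proposal that is positive on all solutions and has smallest positive conditional probability $\gamma$. Fix any check, and let $c$ be the expected cost of SampleSearch with chronological backtracking. For every integer $\ell\ge1$, ProbeSearch has the following properties.*

*(a) The sample $\xi$ has distribution $Q^F$, and $(\xi,W)$ is properly weighted.*

*(b) $W=1/Q^F(\xi)$ with probability at least $1-4c2^{-\ell}/\gamma$.*

*(c) The expected cost is at most $669\,\ell c/\gamma$.*

*(d) For every solution $\mathbf x$,*

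$$\mathbb E[W^2\mid\xi=\mathbf x]\le Q^F(\mathbf x)^{-2}\exp\bigl(4c(\mathbf x)2^{-\ell}/\gamma\bigr).$$

The key to (c) is an amortization. The search below a live sibling is distributed like a continuation of the main run, and each step of that run lies in few windows.

**Proposition 3.** *Suppose an algorithm calls Probe only on children of live nodes, at most once on each, and with fresh randomness. Suppose that each child $v$ of a live node $u$ is probed with probability at most*

$$\Lambda\,Q^F(v)\bigl(1-p(v)\bigr)\ \text{ if }v\text{ is live},\qquad \Lambda\,Q^F(u)\frac{q(v)}{q(v)+r(u)}\ \text{ if }v\text{ is dead}.\tag{3}$$

*Then the probes have expected total cost at most $668\Lambda\ell c$. The probability that some probe accepts a dead node is at most $4\Lambda c2^{-\ell}$.*

**Proof.** By (2) and (3), the expected total size of the probed dead nodes is at most $\Lambda c$. Proposition 1 gives the error bound, and bounds the expected cost of these probes by $12\Lambda c$.

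For the live nodes, draw orders as in Definition 6 and consider the spine of the root. For a live node $v$ other than the root, let $E_v$ be the event that $v$ lies on this spine and its parent is a split. Then

$$\Pr[E_v]=Q^F(v)\bigl(1-p(v)\bigr),\qquad\sum_v\Pr[E_v]\le n\le c.$$

The event $E_v$ depends only on the orders at proper ancestors of $v$, so it is independent of $H(v)$.

Suppose $E_v$ occurs and $u$ lies in the window of $v$. Then $u$ is on the spine of the root, and the parent of $v$ is one of the last $5\ell$ splits strictly above $u$. So each $u$ lies in at most $5\ell$ such windows. It follows that

$$\sum_v\Pr[E_v]\,\mathbb E[H(v)]=\mathbb E\Bigl[\sum_v\mathbf 1_{E_v}H(v)\Bigr]\le5\ell\sum_{u\text{ live}}Q^F(u)\bigl(1+2\kappa(u)\bigr)\le10\ell c.$$

By (3) and Proposition 2, the probes of live nodes have expected cost at most $\Lambda(16\ell c+640\ell c)$. Adding $12\Lambda c$ gives the stated bound. □

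**Proof of Theorem 1.** (a) The sample comes from SampleSearch, so its distribution is $Q^F$.

To analyze $W$, draw an independent verdict of Probe for every node in advance. Let $A(u)$ be the set of accepted children of $u$, and put $\rho(u)=\sum_{v\in A(u)}q(v)$. The set $A(u)$ contains every live child, so $\rho_i=\rho(\xi_i)$.

Fix the verdicts and a solution $\mathbf x$. The event $\{\xi=\mathbf x,\ W>0\}$ occurs exactly when, for every $i<n$, the node $\mathbf x_{i+1}$ is the first member of $A(\mathbf x_i)$ in the order that SampleSearch uses at $\mathbf x_i$. By (1), its conditional probability is

$$\prod_{i=0}^{n-1}\frac{q(\mathbf x_{i+1})}{\rho(\mathbf x_i)}.\tag{4}$$

On this event, $W$ is the reciprocal of (4). Hence $\mathbb E[W\mathbf 1\{\xi=\mathbf x\}]=1$.

(b), (c) A live child $v$ of $u$ is probed with probability

$$Q^F(u)\bigl(1-p(v)\bigr)=\frac{Q^F(v)(1-p(v))}{p(v)},$$

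and $p(v)\ge\gamma$. A dead child is probed with probability $Q^F(u)$, and $q(v)/(q(v)+r(u))\ge\gamma$. So Proposition 3 applies with $\Lambda=1/\gamma$.

If no probe accepts a dead node, line 5 does not return and $\rho_i=r(\xi_i)$ for all $i$. This proves (b). Adding the cost $c$ of line 1 proves (c).

(d) For a live internal node $u$, we have $r(u)\ge\gamma$, and $q(v)+r(u)\le1$ for each dead child $v$. Proposition 1(c) gives

$$\mathbb E\Bigl[\frac{\rho(u)}{r(u)}\Bigr]\le1+4\cdot2^{-\ell}\sum_{v\text{ dead child of }u}\frac{q(v)|v|}{r(u)}\le1+\frac{4\cdot2^{-\ell}\kappa(u)}{\gamma}.$$

By (4) and the independence of the verdicts,

$$\mathbb E\bigl[W^2\mathbf 1\{\xi=\mathbf x\}\bigr]=\prod_{i=0}^{n-1}\frac{\mathbb E[\rho(\mathbf x_i)]}{q(\mathbf x_{i+1})}\le\frac{\exp\bigl(4c(\mathbf x)2^{-\ell}/\gamma\bigr)}{Q^F(\mathbf x)}.\tag{5}$$

Dividing by $\Pr[\xi=\mathbf x]=Q^F(\mathbf x)$ proves (d). □

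A union bound over the runs gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, let $(\xi^k,W^k)$, $k=1,\dots,N$, be independent outputs of ProbeSearch. Then $\frac1N\sum_kf(\xi^k)W^k$ is an unbiased estimate of $Z$ for all $N$ and $\ell$.*

*Let $0<\delta<1$ and $\ell=\lceil\log_2(4Nc/(\gamma\delta))\rceil$. With probability at least $1-\delta$, all $N$ weights are exact. The estimates of $Z$ and of the marginals then coincide with those obtained by calling a complete solver on every sibling. The expected cost per sample is $O\bigl(\frac c\gamma\log\frac{Nc}{\gamma\delta}\bigr)$.*

An upper bound on $c$ may be used when choosing $\ell$, and it enters only inside the logarithm. A wrong guess never introduces bias.

### 4.2. Incorporating skewed proposals

When $\gamma$ is tiny, probing every sibling is expensive. We can instead estimate $\rho_i$ by inverse binomial sampling [13], as Lipkin et al. [2] do with an exact test.

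Fix an integer $L\ge2$ and replace lines 3 and 4 of Algorithm 3 by the following steps.

1. Draw children of $\xi_i$ independently from $q$, probing each new child once and remembering the verdict. The child $\xi_{i+1}$ counts as accepted without a probe.
2. Stop at the $(L+1)$-th draw of an accepted child, counting repetitions. If this took $T$ draws, set $\rho_i=L/(T-1)$.
3. Probe the members of $B_i$ that have not yet been probed.

**Theorem 2.** *In the setting of Theorem 1, this variant returns a properly weighted pair with $\xi\sim Q^F$, at expected cost at most $669(L+2)\ell c$. All its probes are correct with probability at least $1-4(L+2)c2^{-\ell}$. For every solution $\mathbf x$, with $k(\mathbf x)=\sum_{i<n}(1-r(\mathbf x_i))\le n$,*

$$\mathbb E[W^2\mid\xi=\mathbf x]\le Q^F(\mathbf x)^{-2}\exp\Bigl(\frac{k(\mathbf x)}{L-1}+\frac{4c(\mathbf x)2^{-\ell}}{\gamma}\Bigr).$$

Here $\gamma$ matters only through an additive term $\log_2(1/\gamma)$ in the choice of $\ell$. The proof is in Appendix A.

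## 5. Lower bounds

**Definition 7** *(Local algorithm).* A randomized algorithm is *local* if it learns about the constraints only through checks, and checks a node other than the root only after its parent has passed. It may otherwise visit the tree in any order and remember everything.

SampleSearch and ProbeSearch are local. In the next theorem, $f\equiv1$, the proposal is uniform, and the check tests the fully instantiated constraints.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that the following hold for all sufficiently large $n$.*

*(a) Let $2\le d\le n^{1/10}$. There is a family of networks with domain size $d$, each with $c\le6n$ and with $Q^F(\mathbf x)=1/Z$ for every solution, that has this property. Any local algorithm that approximates $Z$ within a factor $2$, with probability at least $2/3$ on each member, has expected cost at least $\varepsilon nd\log_dn$ on some member.*

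*(b) Let $d=2$ and $2\log_2n+2\le\ell\le n$. Suppose a local algorithm outputs a solution $\xi$ together with $1/Q^F(\xi)$, failing with probability at most $8c2^{-\ell}$ on every satisfiable network. Then its expected cost is at least $\varepsilon\ell n$ on the network without constraints, where $c=n+1$.*

On the family in (a), ProbeSearch with $\ell=\lceil3\log_2n\rceil$ returns $Z$ exactly with probability tending to one, at expected cost $O(nd\log n)$. This is optimal for fixed $d$, and within a factor $O(\log d)$ of optimal in general.

For $\gamma=1/2$, part (b) shows that the tradeoff between error and cost in Theorem 1 is optimal up to a constant factor throughout the stated range of $\ell$. Taking $\ell=n$ shows that a local algorithm whose weights are always exact needs overhead $\Omega(n)$. The small failure probability in Theorem 1(b) is therefore essential. The proof is in Appendix A.

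## 6. Conclusion

For chronological backtracking, the backtrack-free weight can be found without exhibiting a solution below each live sibling. When the proposal probabilities are bounded below, ProbeSearch finds it with probability $1-\delta$ at overhead $O(\log(c/\delta))$, and the resulting estimate is exactly unbiased. In the worst case, no local algorithm improves on this by more than a constant factor in the regimes of Theorem 3.

We have not optimized the constants and report no experiments. Two questions remain open. One is to close the $\log d$ gap for growing domains. The other is to obtain a similar bound for solvers that learn clauses, where a huge dead subtree can have a short refutation.

## Appendix A. Proofs

**Proof of Theorem 2.** Let $T$ be the number of trials needed for $L+1$ successes of probability $\rho$, so that

$$\Pr[T=t]=\binom{t-1}{L}\rho^{L+1}(1-\rho)^{t-L-1}.$$

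Since $\frac L{t-1}\binom{t-1}L=\binom{t-2}{L-1}$, we have $\mathbb E[L/(T-1)]=\rho$. Let $T'$ be the number of trials needed for $L-1$ successes. In the same way,

$$\frac{L(L-1)}{(t-1)(t-2)}\Pr[T=t]=\rho^2\Pr[T'=t-2].$$

Jensen's inequality and $\mathbb E[T']=(L-1)/\rho$ now give

$$\mathbb E\Bigl[\frac{L^2}{(T-1)^2}\Bigr]=\frac{L\rho^2}{L-1}\,\mathbb E\Bigl[\frac{T'}{T'+1}\Bigr]\le\frac{L\rho^2}{L-1+\rho}\le\rho^2\Bigl(1+\frac{1-\rho}{L-1}\Bigr).\tag{6}$$

Draw the verdicts in advance, as in the proof of Theorem 1. Every member of each $B_i$ is probed, so (4) still holds. Given the verdicts and the run of SampleSearch, the numbers $\rho_i$ are independent and have means $\rho(\xi_i)$. Hence the pair is properly weighted. By (6) and $\rho(u)\ge r(u)$, the bound (5) grows by a factor of at most $\exp(k(\mathbf x)/(L-1))$.

It remains to verify (3). At a node $u$ on the final path, the draws stop no later than the $(L+1)$-th draw of a live child. A live child $v$ is probed only if it is off the path and occurs among those $L+1$ draws. This has probability at most

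$$Q^F(u)\bigl(1-p(v)\bigr)(L+1)p(v)=(L+1)\,Q^F(v)\bigl(1-p(v)\bigr).$$

A dead child $v$ is probed only if SampleSearch refuted it, or if it occurs in one of the $L+1$ gaps that precede those draws. Given that $u$ is on the path, each of these $L+2$ events has probability $q(v)/(q(v)+r(u))$. So Proposition 3 applies with $\Lambda=L+2$. □

**Proof of Theorem 3.** *The networks.* Fix an integer $1\le j\le n/2$. Choose a set of levels $J\subseteq\{1,\dots,n-j\}$. For each $i\in J$, impose a constraint

$$X_i\ne g_i(X_1,\dots,X_{i-1}),$$

where $g_i$ takes values in the domain of $X_i$. Its declared scope is $\{X_1,\dots,X_{i+j}\}$. Thus a node at depth $i+j$ whose parent passed fails exactly when $i\in J$ and its ancestor at depth $i$ is forbidden by $g_i$.

A live node at depth $i-1$ has one dead child if $i\in J$, and none otherwise. That child has size at most $2d^j$. Therefore

$$Z=d^n(1-1/d)^{|J|},\qquad Q^F(\mathbf x)=1/Z,\qquad c\le n+1+2d^j|J|.\tag{7}$$

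*A counting fact.* Consider any local run with at most $B=ndj/64$ checks. Call a node *tested* if it has a checked descendant exactly $j$ levels below it. Let $t(u)$ be the number of tested children of $u$. A uniformly random function $g_i$ forbids no tested node at depth $i$ with probability

$$\lambda_i=\prod_{u\text{ at depth }i-1}\bigl(1-t(u)/d\bigr).$$

Call a level $i\le n-j$ *light* if $\lambda_i\ge2^{-j/2}$. We show that at most $n/8$ of these levels are not light.

By locality, the tested nodes form a rooted tree, possibly empty. Its leaves have disjoint subtrees, each containing at least $j$ checked nodes. So it has at most $B/j$ leaves, and $\sum_u\max(t(u)-1,0)\le B/j$.

If $t(u)>d/2$, then $t(u)-1\ge d/4$. Hence such nodes occur at no more than $4B/(dj)=n/16$ depths. Also, at most $n/16$ depths receive more than $dj/4$ checks.

For each remaining level $i$, the nodes at depth $i-1$ satisfy $t(u)\le d/2$ and $\sum_ut(u)\le dj/4$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, we get $\lambda_i\ge4^{-j/4}=2^{-j/2}$.

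*Part (a).* Take $j=\lfloor\frac12\log_dn\rfloor$, and let the family consist of the networks with $|J|\le2\sqrt n$. By (7), each has $c\le6n$.

Draw a random network by putting each level $i\le n-j$ in $J$ independently with probability $\eta=n^{-1/2}$, and choosing the $g_i$ independently and uniformly. By Chebyshev's inequality, it belongs to the family with probability at least $1-n^{-1/2}$.

Suppose an algorithm as in (a) has expected cost at most $B/4$ on every member. Stop it after $B$ checks. By Markov's inequality, it still succeeds on the random network with probability at least $(1-n^{-1/2})(2/3-1/4)\ge1/3$. Fix its coins so that this remains true.

Condition on the transcript of checks and answers. The answers at depth $i+j$ constrain only the pair $(\mathbf 1\{i\in J\},g_i)$, so these pairs remain independent. At a light level $i$ with no failed check at depth $i+j$, the conditional probability that $i\in J$ is

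$$\frac{\eta\lambda_i}{\eta\lambda_i+1-\eta}\in\bigl[n^{-3/4},\,1/2\bigr],$$

where we used $2^j\le\sqrt n$.

Except on transcripts of total probability at most $n^{-1/2}$, failed checks occur at no more than $2\sqrt n$ depths. There are then at least $n-j-n/8-2\sqrt n\ge n/2$ levels of the kind just described. So $|J|$ is a sum of independent indicators with conditional variance $V\ge n^{1/4}/4$.

The characteristic function of such a sum has modulus at most $\exp(-2V\theta^2/\pi^2)$ for $|\theta|\le\pi$. By Fourier inversion, each value of $|J|$ has conditional probability at most $V^{-1/2}\le2n^{-1/8}$.

By (7), a fixed output is within a factor $2$ of $Z$ for at most $1+d\ln4\le2d$ values of $|J|$. The success probability is therefore at most $4dn^{-1/8}+n^{-1/2}$. This tends to zero uniformly for $d\le n^{1/10}$, a contradiction. Hence some member has expected cost greater than $B/4=\Omega(nd\log_dn)$.

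*Part (b).* Take $j=\lfloor\ell/2\rfloor$, so that $2^j\ge n$ and $j\le n/2$. Suppose the expected cost on the network without constraints is at most $B/4$. The failure probability on that network is at most $8(n+1)2^{-\ell}\le1/4$. So with probability at least $1/2$, the algorithm outputs the weight $2^n$ within $B$ checks. Fix coins for which it does.

Now let $J=\{i\}$, with $i\le n-j$ and $g_i$ chosen uniformly. At least three quarters of these levels are light for the fixed run. With probability at least $\frac34 2^{-j/2}$, the algorithm receives the same answers and again outputs $2^n$. The correct weight is now $2^{n-1}$.

Averaging over the coins, some network with $|J|=1$ has failure probability at least $\frac38 2^{-j/2}$. By (7), that network has $c\le4\cdot2^j$, so its permitted failure probability is at most $32\cdot2^{j-\ell}\le32\cdot2^{-j}$. For large $n$ this is a contradiction. Hence the expected cost exceeds $B/4=\Omega(\ell n)$. □
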